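\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\begin{frontmatter}

\title{A Sharp Smoothness Threshold for Finite Feasibility of a Strongly Sub-Feasible SQP Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sequential quadratic programming algorithm of Jian, Guo, Tang and Bai accepts an infeasible initial point. Under second-order assumptions, it is known to reach the feasible set in finitely many iterations. In this paper, we determine how much smoothness this property requires. Let $\theta$ be the exponent of the constraint violation in the line search test on the objective. Under the assumptions of the global convergence theorem, every run with an accumulation point becomes feasible if the gradients are locally H\"older continuous with exponent $\nu>\theta/(2-\theta)$. No second-order or Dennis--Mor\'e condition is needed. The threshold is sharp for all values of the parameters. For every $0<\nu\le\theta/(2-\theta)$, we construct two convergent runs that stay infeasible: one with identity matrices, and one on a convex problem with suitably chosen matrices. Below the threshold, the worst-case violation after $k$ iterations of such runs has the exact order $k^{-2\nu/(\theta-(2-\theta)\nu)}$. Finally, the linear independence assumption cannot be relaxed to positive linear independence. On a strongly convex problem whose constraints are two discs in the plane, the algorithm converges to an infeasible, nonstationary point from an open set of initial points.
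\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}
This paper concerns the inequality constrained problem
$$
{\rm(NCP)}\qquad \min\ f_0(x)\quad {\rm s.t.}\quad f_j(x)\le0,\ \ j\in I=\{1,\dots,m\},
$$
with continuously differentiable functions $f_j:R^n\to R$. The feasible set, the gradients and the constraint violation are written as
$$
X=\{x: f_j(x)\le0,\ j\in I\},\quad g_j=\nabla f_j,\quad \varphi(x)=\max\{0,f_1(x),\dots,f_m(x)\}.
$$
The problem is of class $C^{1,\nu}$ if $g_0,\dots,g_m$ are locally H\"older continuous with exponent $\nu\in(0,1]$.

Feasible sequential quadratic programming (SQP) algorithms, such as that of Panier and Tits \cite{pt}, must be started in $X$. The phase I--phase II methods of Polak, Trahan and Mayne \cite{ptm} remove this requirement. So do the strongly sub-feasible methods of Jian \cite{j95}, which also keep every satisfied constraint satisfied. Jian, Guo, Tang and Bai \cite{jgtb} give a superlinearly convergent method of the latter type, built from a quadratic program and two systems of linear equations (SLEs). A related method for problems with equality constraints is given in \cite{gbj}.

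A principal feature of the algorithm in \cite{jgtb} is \emph{finite feasibility}: some iterate lies in $X$, and then so do all later ones. This is proved in \cite[Theorem 4.3]{jgtb} as a consequence of the acceptance of unit steps. Besides the assumptions for global convergence, the proof uses $C^2$ data, bounded iterates, the strong second-order sufficient conditions and a Dennis--Mor\'e condition. It does not show which of these are needed.

For a system of inequalities without an objective, finite termination by overshooting is classical \cite{mph}. The difficulty in \cite{jgtb} is that progress towards $X$ is limited by the permitted increase of the objective, whose rate is of order $\varphi^\theta$ for a parameter $\theta\in(0,1)$. Recently, Li and Milz \cite{lm} proved complexity bounds for another infeasible-start method of feasible direction type. Their bounds assume Lipschitz gradients and concern approximate feasibility. We know of no earlier sharp condition for finite feasibility of the algorithm in \cite{jgtb}.

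Convergence to infeasible, nonstationary points was found by W\"achter and Biegler \cite{wb} for interior point methods on a nonconvex problem. Related failures of Newton iterations are studied in \cite{bmn,jt}. Our last example is of this general kind. Its data are strongly convex quadratics, and its steps are cut short by the rule that a satisfied constraint must stay satisfied.

Put
\begin{equation}\label{nup}
\nu_*=\frac{\theta}{2-\theta},\qquad p=\frac{\theta(1+\nu)}{2\nu},
\end{equation}
so that $p=1$ for $\nu=\nu_*$ and $p>1$ for $\nu<\nu_*$. The value $\theta=0.4$ used in the experiments of \cite{jgtb} gives $\nu_*=1/4$. Our results are listed below. The first four hold under the global convergence assumptions of \cite{jgtb}, for runs that have an accumulation point.

$\bullet$ If the problem is of class $C^{1,\nu}$ with $\nu>\nu_*$, in particular if it is $C^2$, then finite feasibility holds with no further assumption.

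$\bullet$ For all parameter values and every $\nu\le\nu_*$, finite feasibility can fail with a single linear constraint. One may require either that all matrices be the identity or that the objective be convex.

$\bullet$ For $\nu<\nu_*$, the violation is $O(k^{-1/(p-1)})$, and the examples attain this order.

$\bullet$ If the backtracking factor exceeds $1/2$ and $\nu$ is small, this slow convergence occurs on a convex problem, with identity matrices, from an open set of initial points.

$\bullet$ If linear independence is weakened to positive linear independence, then both finite feasibility and global convergence fail. This holds for all parameter values and all bounded, uniformly positive definite matrices.

None of the examples contradicts a theorem of \cite{jgtb}. Two of our techniques are borrowed. The finite length argument in Section \ref{sec3} follows the pattern used with the \L ojasiewicz inequality \cite{ama}, although here the required inequality comes from the algorithm. Prescribing the iterates and then interpolating an objective, as in Theorem \ref{thm41}, is a device familiar from \cite{cgt}.

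Section \ref{sec2} recalls the algorithm. Section \ref{sec3} proves finite feasibility and the upper bounds, and Section \ref{sec4} proves the matching lower bounds. Section \ref{sec5} treats the independence assumption, and Section \ref{sec6} concludes.

\section{Description of algorithm}\label{sec2}
Everything in this section is taken from \cite{jgtb}. Let $I^-(x)=\{j\in I:f_j(x)\le0\}$ and $I^+(x)=I\setminus I^-(x)$, and define
$$
\bar f_j(x)=\begin{cases}f_j(x),&j\in I^-(x),\\ f_j(x)-\varphi(x),&j\in I^+(x),\end{cases}
\qquad I(x)=\{j\in I:\bar f_j(x)=0\}.
$$
Note that $\bar f_j\le0$. At an iterate $x^k$ we write $\varphi_k=\varphi(x^k)$ and $I_k^\pm=I^\pm(x^k)$. Given a symmetric positive definite matrix $B_k$, let $d_0^k$ solve
\begin{equation}\label{qp}
\min\ g_0(x^k)^Td+\tfrac12d^TB_kd\quad{\rm s.t.}\quad \bar f_j(x^k)+g_j(x^k)^Td\le0,\ \ j\in I.
\end{equation}
Let $N_k$ have the columns $g_j(x^k)$, $j\in I$, and let $D^k$ be diagonal with entries
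$$
D_j^k=|\bar f_j(x^k)|\,\big(|\bar f_j(x^k)+g_j(x^k)^Td_0^k|+\|d_0^k\|\big).
$$
Two further directions come from the SLE
\begin{equation}\label{sle}
B_kd+N_kh=0,\qquad N_k^Td-D^kh=-F.
\end{equation}
The solution is called $(\tilde d^k,\tilde h^k)$ when every $F_j$ equals $s_k=\|d_0^k\|+\varphi_k^\sigma$. It is called $(d_1^k,h_1^k)$ when
$$
F_j=\|d_0^k\|^\tau+\varphi_k^\sigma+f_j(x^k+d_0^k)-f_j(x^k)-g_j(x^k)^Td_0^k .
$$
Finally, $q^k=(1-\beta_k)d_0^k+\beta_k\tilde d^k$, where $\beta_k$ is the largest number in $[0,1]$ for which
\begin{equation}\label{beta}
g_0(x^k)^Tq^k\le\theta g_0(x^k)^Td_0^k+\varphi_k^\theta .
\end{equation}
We abbreviate $\pi_k=\beta_ks_k$.

\begin{algorithm}\label{alg}\rm
Fix $\gamma,\eta,\varepsilon\in(0,1)$, $0<\theta<\sigma<1$, $0<\varrho<\sigma$, $\xi,\zeta>0$, $\alpha\in(0,\frac12)$, $\rho>1$, $\delta>2$ and $\tau\in(2,3)$. Starting from any $x^0$, repeat the following steps.

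\textbf{Step 1.} Compute $d_0^k$. Stop if $d_0^k=0$ and $\varphi_k=0$.

\textbf{Step 2.} Put $d^k=d_0^k+d_1^k$. Go to Step 4 unless
$$g_0(x^k)^Td_0^k\le-\zeta\max\{\|d_0^k\|^\delta,\|d^k\|^\delta\}+\xi\varphi_k^\varrho.$$

\textbf{Step 3.} Test $t=1,\frac12,\frac14,\dots$, as long as $t\ge\varepsilon$, for the conditions
\begin{align*}
f_0(x^k+td^k)&\le f_0(x^k)+\alpha tg_0(x^k)^Td_0^k+\rho(1-\alpha)t\varphi_k^\theta,\\
f_j(x^k+td^k)&\le\varphi_k-\alpha t(\|d_0^k\|^\tau+\varphi_k^\sigma),\quad j\in I_k^+,\\
f_j(x^k+td^k)&\le0,\quad j\in I_k^-.
\end{align*}
At the first success, put $t_k=t$ and go to Step 6.

\textbf{Step 4.} Compute $q^k$ and reset $d^k=q^k$.

\textbf{Step 5.} Let $t_k$ be the first $t$ among $1,\eta,\eta^2,\dots$ such that
\begin{align}
f_0(x^k+tq^k)&\le f_0(x^k)+\gamma tg_0(x^k)^Tq^k+\rho(1-\gamma)t\varphi_k^\theta,\label{ls0}\\
f_j(x^k+tq^k)&\le\varphi_k-\gamma t\pi_k,\quad j\in I_k^+,\label{ls1}\\
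f_j(x^k+tq^k)&\le0,\quad j\in I_k^-.\label{ls2}
\end{align}

\textbf{Step 6.} Put $x^{k+1}=x^k+t_kd^k$ and choose $B_{k+1}$.
\end{algorithm}

We call $t>0$ \emph{acceptable} if it satisfies (\ref{ls0})--(\ref{ls2}). The global convergence assumptions are as follows.

\begin{assumption}\label{a1}
The functions $f_0,\dots,f_m$ are of class $C^1$.
\end{assumption}
\begin{assumption}\label{a2}
At every $x\in R^n$, the vectors $g_j(x)$, $j\in I(x)$, are linearly independent.
\end{assumption}
\begin{assumption}\label{a3}
The eigenvalues of all $B_k$ lie in a fixed interval $[a,b]\subset(0,\infty)$.
\end{assumption}

We use one result of \cite{jgtb} without proof.

\begin{theorem}[{\cite[Lemmas 2.2, 2.4 and Theorem 3.1]{jgtb}}]\label{thm21}
Under Assumptions \ref{a1}--\ref{a3}, Algorithm \ref{alg} is well defined. If it does not stop, every accumulation point of $\{x^k\}$ is a KKT point of (NCP), and in particular lies in $X$.
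\end{theorem}

Both line searches preserve feasibility, and both reduce $\varphi$ at infeasible iterates. Since $d=0$ is feasible in (\ref{qp}), Assumption \ref{a3} gives
\begin{equation}\label{d0}
g_0(x^k)^Td_0^k\le-\tfrac a2\|d_0^k\|^2,\qquad \|d_0^k\|\le\tfrac2a\|g_0(x^k)\|.
\end{equation}
Below, $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line. We write $P\asymp Q$ for $cQ\le P\le CQ$, and $E$ for the identity matrix.

\section{Finite feasibility}\label{sec3}
Throughout this section, Assumptions \ref{a1}--\ref{a3} hold. The main estimate says that, near $X$, a step of length $\ell$ along $q^k$ reduces the violation by at least a multiple of $\ell\varphi_k^{\theta/2}$.

\begin{lemma}\label{lem31}
Let $x^*\in X$. There are a ball $U$ centered at $x^*$ and constants $c_1>0$, $\bar t\in(0,1]$ such that, whenever $x^k\in U\setminus X$,

(i) $\bar f_j(x^k)+tg_j(x^k)^Tq^k\le-t\pi_k$ for all $j\in I$ and $t\in[0,\bar t]$;

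(ii) $\pi_k\ge c_1\varphi_k^\sigma$ and
$\min\{\pi_k,\ \rho\varphi_k^\theta-g_0(x^k)^Tq^k\}\ge c_1\varphi_k^{\theta/2}\|q^k\|$.
\end{lemma}
\begin{proof}
We omit the index $k$ and the argument $x^k$, and take $U$ so small that $\varphi\le1$ on $U$. By (\ref{d0}), $d_0$ and $s$ are bounded. Since $|\bar f_j|\le|\bar f_j+g_j^Td_0|+\|g_j\|\|d_0\|$, we have $c\bar f_j^2\le D_j\le C|\bar f_j|$. Eliminating $d$ from (\ref{sle}) gives $(N^TB^{-1}N+D)h=F$, where
$$
N^TB^{-1}N+D\succeq b^{-1}N^TN+c\,{\rm diag}(\bar f_j^2).
$$
As $x\to x^*$, we have $\bar f_j(x)\to f_j(x^*)$. Hence the right-hand side tends to a matrix that is positive definite by Assumption \ref{a2}. After shrinking $U$, we obtain
\begin{equation}\label{dt}
\|\tilde h\|+\|\tilde d\|\le Cs,\qquad g_j^T\tilde d=-s+D_j\tilde h_j\le-s+C|\bar f_j| .
\end{equation}
Also $g_j^Td_0\le|\bar f_j|$, so $g_j^Tq\le-\pi+C|\bar f_j|$. As $\bar f_j\le0$, this proves (i).

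For (ii), put $e=\|d_0\|+\varphi^{\theta/2}$. Then $\|q\|\le Cs\le Ce$, and therefore
$$
e^2\ge c\,\varphi^{\theta/2}\|q\|,\qquad e^2\ge\varphi^\theta\ge\varphi^\sigma .
$$
By (\ref{beta}) and (\ref{d0}),
$$
\rho\varphi^\theta-g_0^Tq\ge(\rho-1)\varphi^\theta+\tfrac12a\theta\|d_0\|^2\ge ce^2 .
$$
It remains to bound $\pi$. If $\beta=1$, then $\pi=s\ge\max\{\varphi^\sigma,c\|q\|\}$, which suffices. If $\beta<1$, then (\ref{beta}) is an equality, and so
$$
C\pi\ge\beta g_0^T(\tilde d-d_0)=\varphi^\theta-(1-\theta)g_0^Td_0\ge ce^2 .
$$
This proves (ii).
\end{proof}

\begin{lemma}\label{lem32}
In the setting of Lemma \ref{lem31}, suppose that Step 5 is executed at $x^k\in U\setminus X$, and that $\ell>0$ satisfies
\begin{equation}\label{osc}
\|g_j(x)-g_j(x^k)\|\le(1-\gamma)c_1\varphi_k^{\theta/2}\quad\text{for }\|x-x^k\|\le\ell,\ \ j=0,\dots,m.
\end{equation}
Then $\gamma t_k\pi_k\ge c_2\min\{\varphi_k^\sigma,\ \ell\varphi_k^{\theta/2}\}$, where $c_2=\gamma\eta\bar tc_1$.
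\end{lemma}
\begin{proof}
Lemma \ref{lem31}(i), applied to a most violated constraint, shows that $q^k\ne0$. Let $0<t\le\min\{\bar t,\ell/\|q^k\|\}$. By (\ref{osc}) and Lemma \ref{lem31}(ii), for $j=0,\dots,m$,
$$
f_j(x^k+tq^k)-f_j(x^k)-tg_j(x^k)^Tq^k\le(1-\gamma)t\min\{\pi_k,\ \rho\varphi_k^\theta-g_0(x^k)^Tq^k\}.
$$
For $j=0$ this gives (\ref{ls0}). For $j\in I$, together with Lemma \ref{lem31}(i), it gives (\ref{ls1}) and (\ref{ls2}). Hence $t_k\ge\eta\min\{\bar t,\ell/\|q^k\|\}$. Multiply by $\gamma\pi_k$ and use Lemma \ref{lem31}(ii) again.
\end{proof}

\begin{lemma}\label{lem33}
Suppose that no iterate is feasible and that $x^*$ is an accumulation point of $\{x^k\}$. Then Step 5 is executed for all large $k$, the whole sequence converges to $x^*$, and
\begin{equation}\label{dist}
\|x^k-x^*\|=O(\varphi_k^{1-\theta/2}).
\end{equation}
\end{lemma}
\begin{proof}
By Theorem \ref{thm21}, $x^*\in X$, so the decreasing sequence $\varphi_k$ tends to $0$. A success in Step 3 would give $\varphi_{k+1}\le\varphi_k-\alpha\varepsilon\varphi_k^\sigma$, which is negative for large $k$. Thus, for large $k$, Step 5 is executed and
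\begin{equation}\label{dec}
0<\varphi_{k+1}\le\varphi_k-\gamma t_k\pi_k .
\end{equation}
If also $x^k\in U$, then Lemma \ref{lem31}(ii) and the concavity of $y\mapsto y^{1-\theta/2}$ give
\begin{equation}\label{len}
\|x^{k+1}-x^k\|\le\frac{\varphi_k-\varphi_{k+1}}{\gamma c_1\varphi_k^{\theta/2}}
\le C_1\big(\varphi_k^{1-\theta/2}-\varphi_{k+1}^{1-\theta/2}\big),
\end{equation}
with $C_1=2/(\gamma c_1)$. Choose a large $k_0$ for which $\|x^{k_0}-x^*\|+C_1\varphi_{k_0}^{1-\theta/2}$ is less than the radius of $U$. By induction, (\ref{len}) keeps all later iterates in $U$. Summing (\ref{len}) shows that the sequence converges, necessarily to $x^*$, and gives (\ref{dist}).
\end{proof}

We can now prove the main result of this section. Its first part requires regularity of the gradients at one point only.

\begin{theorem}\label{thm31}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and that $\{x^k\}$ has an accumulation point $x^*$.

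(i) If $\|g_j(x)-g_j(x^*)\|=o(\|x-x^*\|^{\nu_*})$ as $x\to x^*$ for $j=0,\dots,m$, then $x^k\in X$ for all large $k$. In particular, this is so if the problem is of class $C^{1,\nu}$ with $\nu>\nu_*$.

(ii) If the problem is of class $C^{1,\nu_*}$, then $\varphi_k=O(e^{-ck})$ for some $c>0$.

(iii) If it is of class $C^{1,\nu}$ with $\nu<\nu_*$, then $\varphi_k=O(k^{-1/(p-1)})$.
\end{theorem}
\begin{proof}
All three conclusions hold if some iterate is feasible. Suppose that none is, so that Lemma \ref{lem33} and (\ref{dec}) apply.

(i) Take $\ell=\varphi_k^{1-\theta/2}/c_2$. By (\ref{dist}), every $x$ with $\|x-x^k\|\le\ell$ lies within $O(\varphi_k^{1-\theta/2})$ of $x^*$. Since $(1-\theta/2)\nu_*=\theta/2$, the left-hand side of (\ref{osc}) is $o(\varphi_k^{\theta/2})$, uniformly in such $x$. For large $k$, Lemma \ref{lem32} now gives $\gamma t_k\pi_k\ge\min\{c_2\varphi_k^\sigma,\varphi_k\}=\varphi_k$. This contradicts (\ref{dec}).

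(ii), (iii) For large $k$, (\ref{osc}) holds with $\ell=c\varphi_k^{\theta/(2\nu)}$. Since $p\ge1>\sigma$, Lemma \ref{lem32} gives $\varphi_{k+1}\le\varphi_k-c\varphi_k^p$. For $p=1$ this is (ii). For $p>1$, the convexity of $y\mapsto y^{1-p}$ gives $\varphi_{k+1}^{1-p}\ge\varphi_k^{1-p}+(p-1)c$, and (iii) follows.
\end{proof}

\section{Lower bounds}\label{sec4}
In this section, we show that the exponents in Theorem \ref{thm31} cannot be improved. The parameters of Algorithm \ref{alg} are arbitrary unless stated otherwise, and $0<\nu\le\nu_*$. Thus $\nu<1\le p$. All examples have the form
\begin{equation}\label{model}
\min\ f_0(u,y)=\psi(u)-y\quad{\rm s.t.}\quad f_1(u,y)=y\le0,
\end{equation}
with $u\in R^{n-1}$ and $\psi\in C^1$. They satisfy Assumptions \ref{a1} and \ref{a2}. Put
$$
\Gamma=(1-\gamma)(\rho-1)\in(0,\rho),\qquad \bar\gamma=1-(1-\gamma)\theta\in(0,1).
$$
We first compute one iteration.

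\begin{lemma}\label{lem41}
Let $x^k=(u,y)$ with $y>0$, let $B_k=\lambda^{-1}E$, and put $G=\|\nabla\psi(u)\|$. Suppose that $\lambda$ and $G/y^{\theta/2}$ lie in a fixed compact subset of $(0,\infty)$. For all sufficiently small $y$, the following hold.

(i) We have $\frac12y^\theta\le\pi_k\le\lambda G^2+y^\theta$ and
\begin{equation}\label{bm}
s_k=\lambda G+y^\sigma,\qquad\beta_k=\frac{(1-\theta)\lambda G^2+y^\theta}{s_k+\lambda G^2}=O(y^{\theta/2}).
\end{equation}

(ii) The trial point in Step 5 is $(u_t,y-t\pi_k)$, where $u_t=u-t(1-\beta_k)\lambda\nabla\psi(u)$. The number $t$ is acceptable if and only if
\begin{equation}\label{test}
\psi(u_t)-\psi(u)\le t\,[\Gamma y^\theta-(\bar\gamma-\beta_k)\lambda G^2].
\end{equation}

(iii) Step 3 cannot succeed if $\psi(u-t\lambda\nabla\psi(u))-\psi(u)>\rho ty^\theta$ for all $t\in[\varepsilon,1]$.
\end{lemma}
\begin{proof}
Here $\bar f_1=0$ and $D^k=0$. From (\ref{qp}) and (\ref{sle}),
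$$
d_0^k=(-\lambda\nabla\psi(u),0),\quad\tilde d^k=(0,-s_k),\quad d_1^k=(0,-(\lambda G)^\tau-y^\sigma).
$$
Thus $g_0^Td_0^k=-\lambda G^2$ and $g_0^T\tilde d^k=s_k$. The quotient in (\ref{bm}) makes (\ref{beta}) an equality. It is $O(y^{\theta/2})$, hence less than $1$, and so it equals $\beta_k$. The bounds on $\pi_k$ follow from $\lambda G^2\le s_k$.

Condition (\ref{ls1}) always holds, and (\ref{ls2}) is void. Since $g_0^Tq^k=y^\theta-\theta\lambda G^2$, condition (\ref{ls0}) reads
$$
\psi(u_t)-\psi(u)+t(1-\beta_k)\lambda G^2\le(1-\gamma)t\,[(\rho-1)y^\theta+\theta\lambda G^2],
$$
which is (\ref{test}). Finally, $d_1^k$ increases the term $-y$ of $f_0$, while Step 3 allows $f_0$ to increase by at most $\rho ty^\theta$. This proves (iii).
\end{proof}

In each example, we shall prove that
\begin{equation}\label{slow}
\varphi_k>0,\qquad\varphi_{k+1}\ge\tfrac12\varphi_k,\qquad\varphi_k-\varphi_{k+1}\asymp\varphi_k^p\qquad\text{for all }k.
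\end{equation}
These relations imply $\varphi_k\to0$. For $\nu=\nu_*$, they show that the decay is only geometric. For $\nu<\nu_*$, the mean value theorem gives $\varphi_{k+1}^{1-p}-\varphi_k^{1-p}\asymp1$, and hence
\begin{equation}\label{rate}
\varphi_k\asymp k^{-1/(p-1)}=k^{-2\nu/(\theta-(2-\theta)\nu)},\qquad k\ge1.
\end{equation}
For $\mu,y\in(0,1)$, let $t_\mu(y)$ denote the power of $\eta$ in the interval $(\eta\mu y^{p-\theta},\mu y^{p-\theta}]$.

\begin{theorem}\label{thm41}
For all parameter values and every $\nu\in(0,\nu_*]$, there are a problem (\ref{model}) of class $C^{1,\nu}$ in $R^3$ and an initial point such that Algorithm \ref{alg} with $B_k\equiv E$ converges to the unique solution $x^*=0$ and satisfies (\ref{slow}). Moreover, $\|x^k-x^*\|\asymp\varphi_k^{1-\theta/2}$.
\end{theorem}
\begin{proof}
We first prescribe the iterates, then construct $\psi$, and finally check the line searches.

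\textbf{Step A.} Let $\mu$ and $y_0$ be small and positive. Given $y_k$, put $G_k=\sqrt\Gamma\,y_k^{\theta/2}$. Define $s_k$, $\beta_k$ by (\ref{bm}) with $(\lambda,G,y)=(1,G_k,y_k)$, and put
$$
\pi_k=\beta_ks_k,\qquad t_k=t_\mu(y_k),\qquad y_{k+1}=y_k-t_k\pi_k,
$$
$$
\ell_k=t_k(1-\beta_k)G_k,\qquad r_k=\tfrac18\eta\mu\sqrt\Gamma\,y_k^{\theta/(2\nu)} .
$$
We take $y_0$ so small that Lemma \ref{lem41} applies and $\beta_k\le\min\{\frac12,\bar\gamma\}$ whenever $0<y_k\le y_0$. Then
$$
\tfrac12\eta\mu y_k^p\le y_k-y_{k+1}\le(1+\Gamma)\mu y_k^p\le(1+\Gamma)\mu y_k .
$$
We take $\mu\le\eta\varepsilon$ so small that this forces $y_{k+1}\ge y_k/2$ and $r_{k+1}\ge\eta r_k$. In particular, $\{y_k\}$ satisfies (\ref{slow}). Since $p-\theta/2=\theta/(2\nu)$, we also have $4r_k\le\ell_k\le8r_k/\eta$ and
$$
\ell_k\asymp y_k^{-\theta/2}(y_k-y_{k+1})\asymp y_k^{1-\theta/2}-y_{k+1}^{1-\theta/2}.
$$
Define
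$$
z_k=\sum_{i\ge k}\sqrt{\ell_i^2-(r_i+r_{i+1})^2},\qquad u^k=((-1)^kr_k,\ z_k)\in R^2 .
$$
The $i$-th summand lies in $[3r_i,\ell_i]$. Hence $z_k\asymp y_k^{1-\theta/2}$, $z_k-z_{k+1}\ge3r_k$ and $\|u^{k+1}-u^k\|=\ell_k$.

\textbf{Step B.} We have $r_k^{1+\nu}\asymp y_k^p\asymp t_ky_k^\theta$ and $z_k\ell_k=O(y_k^{p+1-\theta})$. So we can fix $M$ such that
\begin{equation}\label{M}
(1-\eta)Mr_k^{1+\nu}>2z_k\ell_k+\rho t_ky_k^\theta\quad\text{for all }k.
\end{equation}
Write $u=(v,z)$, and put
$$
\psi_0(u)=M|v|^{1+\nu}+z^2,\qquad a^k=G_k\frac{u^k-u^{k+1}}{\ell_k}-\nabla\psi_0(u^k).
$$
As $G_k\asymp r_k^\nu$ and $z_k=O(G_k)$, we have $\|a^k\|\le C_2r_k^\nu$ for some $C_2$. Let $\chi:R^2\to[0,1]$ be smooth and supported in the unit disc, with $\chi(0)=1$. For $\kappa\in(0,\frac12]$, define
$$
\psi(u)=\psi_0(u)+\sum_{k\ge0}\chi\Big(\frac{u-u^k}{\kappa r_k}\Big)\,(a^k)^T(u-u^k).
$$
The terms of the series have disjoint supports, because $z_k-z_i\ge3r_k$ for $i>k$. On the $k$-th support we have $|v|\ge r_k/2$, so the $k$-th term is at most $4C_2\kappa|v|^{1+\nu}$ in absolute value. Fix $\kappa$ so small that
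\begin{equation}\label{low}
\psi(v,z)\ge\eta^\nu M|v|^{1+\nu}+z^2\quad\text{on }R^2.
\end{equation}

The gradient of the $k$-th term is bounded by $Cr_k^\nu$ and has Lipschitz constant $Cr_k^{\nu-1}$. It is therefore $\nu$-H\"older with a constant independent of $k$. Since the supports are disjoint and $r_k\to0$, the series converges uniformly together with its gradients. Any two points meet at most two supports, so $\psi$ is of class $C^{1,\nu}$. By (\ref{low}) and $\psi(0)=0$, the origin is the unique solution of (\ref{model}). By construction,
$$
\psi(u^k)=\psi_0(u^k),\qquad\nabla\psi(u^k)=G_k(u^k-u^{k+1})/\ell_k .
$$

\textbf{Step C.} Let $T\ge1/\eta$. At the point $(v,z)=u^k+T(u^{k+1}-u^k)$ we have
$$
|v|=T(r_k+r_{k+1})-r_k\ge Tr_k,\qquad z^2\ge z_k^2-2Tz_k\ell_k .
$$
Also $\eta^\nu T^{1+\nu}-1\ge T-1\ge(1-\eta)T$. Thus (\ref{low}) and (\ref{M}) give
\begin{equation}\label{rej}
\psi(u^k+T(u^{k+1}-u^k))-\psi(u^k)>\rho Tt_ky_k^\theta .
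\end{equation}

Suppose now that $x^k=(u^k,y_k)$. For $t\in[\varepsilon,1]$, apply (\ref{rej}) with $T=t/(t_k(1-\beta_k))\ge t/t_k\ge1/\eta$. By Lemma \ref{lem41}(iii), Step 3 does not succeed, so Step 5 is executed. There, $t$ corresponds to $T=t/t_k$, and the bracket in (\ref{test}) lies in $[0,\rho y_k^\theta]$. By (\ref{rej}), every $t\ge t_k/\eta$ is rejected. The value $t_k$ is accepted, because $\psi(u^{k+1})\le\psi(u^k)$. Hence $x^{k+1}=(u^{k+1},y_{k+1})$. The theorem follows by induction from $x^0=(u^0,y_0)$.
\end{proof}

We turn to the explicit convex problem
\begin{equation}\label{power}
\min\ \frac{|u|^{1+\nu}}{1+\nu}-y\quad{\rm s.t.}\quad y\le0,\qquad(u,y)\in R^2 .
\end{equation}
Here the tolerance $\varphi^\theta$ in (\ref{ls0}) lets $u$ oscillate about $0$. The oscillation keeps the steplengths small, so $y$ decreases slowly. Define
$$
H(w)=\bar\gamma+\frac{|w-1|^{1+\nu}-1}{(1+\nu)w},\qquad w>0.
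$$
The fraction is a difference quotient of a strictly convex function. Thus $H$ increases strictly and continuously from $\bar\gamma-1<0$ to $\infty$. Also $H(2)=\bar\gamma$ and $H'(2)=\frac12$.

\begin{lemma}\label{lem42}
For problem (\ref{power}), under the hypotheses of Lemma \ref{lem41} and for small $y$, Step 5 is executed. With $r=|u|$ and $w=t(1-\beta_k)\lambda r^{\nu-1}$, we have $u_t=(1-w)u$, and $t$ is acceptable if and only if
\begin{equation}\label{HQ}
H(w)\le Q_k:=\frac{\Gamma y^\theta/(\lambda r^{2\nu})+(1-\bar\gamma)\beta_k}{1-\beta_k}.
\end{equation}
\end{lemma}
\begin{proof}
We have $G=r^\nu\asymp y^{\theta/2}$ and $r=o(G)$. Uniformly for $t\in[\varepsilon,1]$, the increase of $\psi$ in Lemma \ref{lem41}(iii) is therefore of order $y^{\theta(1+\nu)/2}$. This exceeds $\rho y^\theta$ for small $y$, so Step 3 does not succeed. Dividing (\ref{test}) by $wr^{1+\nu}=t(1-\beta_k)\lambda r^{2\nu}$ gives (\ref{HQ}).
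\end{proof}

\begin{theorem}\label{thm42}
For all parameter values and every $\nu\in(0,\nu_*]$, there are an initial point and matrices $B_k=\lambda_k^{-1}E$ satisfying Assumption \ref{a3} such that Algorithm \ref{alg}, applied to (\ref{power}), converges to the solution $0$ and satisfies (\ref{slow}).
\end{theorem}
\begin{proof}
Put $\Delta=\frac12(1-\eta)(1-\bar\gamma)$ and $A=2\bar\gamma+\Delta$. Convexity gives $H(w)\ge\bar\gamma+1-2/w$. Hence, for $w\in[1+\eta,2]$,
\begin{equation}\label{win}
wH(w)\le2\bar\gamma=A-\Delta,\qquad wH(w/\eta)\ge(1+\bar\gamma)w-2\eta\ge A+\Delta .
\end{equation}
Let $C_3=2(1+4\Gamma/A)$. Fix $\mu\in(0,1)$ so small that $\vartheta=1-C_3\mu$ satisfies
$$
\vartheta\ge\tfrac12,\qquad\vartheta^{p-\theta}\ge\eta,\qquad\vartheta^\theta\ge\eta^\nu,\qquad A(1-\vartheta^\theta)\le\Delta/2 .
$$
Let $y_{-1}=y_0>0$ be small. None of the constants below depends on $y_0$. Once $y_{k-1}$ is known, define
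$$
\hat t_k=t_\mu(y_{k-1}),\qquad r_k=(\Gamma\hat t_ky_{k-1}^\theta/A)^{1/(1+\nu)} .
$$
Start at $x^0=(r_0,y_0)$. We choose the matrices inductively so that
$$
x^k=((-1)^kr_k,\ y_k),\qquad\vartheta y_{k-1}\le y_k\le y_{k-1}.
$$

Suppose that this holds for $k$. The choice of $\mu$ gives $\hat t_{k+1}/\hat t_k\in\{\eta,1\}$ and $r_{k+1}/r_k\in[\eta,1]$. So $w_k=1+r_{k+1}/r_k$ lies in $[1+\eta,2]$. Moreover, $r_k\asymp y_k^{\theta/(2\nu)}$, and
$$
\hat\lambda_k:=w_kr_k^{1-\nu}/\hat t_k\asymp1 .
$$
For $\lambda\in[\hat\lambda_k,2\hat\lambda_k]$, the number $\beta_k$ in (\ref{bm}) is continuous in $\lambda$, and it lies in $[0,\frac12]$ if $y_0$ is small. We can therefore choose $\lambda_k$ in this interval with $(1-\beta_k)\lambda_k=\hat\lambda_k$. Then $\lambda_k\asymp1$, and $t=\hat t_k$ corresponds to $w=w_k$ in Lemma \ref{lem42}. Furthermore,
$$
w_kQ_k=\frac{\Gamma\hat t_ky_k^\theta}{r_k^{1+\nu}}+O(\beta_k)=A\Big(\frac{y_k}{y_{k-1}}\Big)^\theta+O(y_0^{\theta/2})\in(A-\Delta,A+\Delta).
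$$
By (\ref{win}), $H(w_k)<Q_k<H(w_k/\eta)$. So Step 5 returns $t_k=\hat t_k$, and the new first coordinate is $(-1)^{k+1}r_{k+1}$. Finally, $t_k\lambda_kr_k^{2\nu}\le4r_k^{1+\nu}$, and Lemma \ref{lem41}(i) gives
$$
\tfrac12\eta\mu y_k^p\le y_k-y_{k+1}\le4r_k^{1+\nu}+t_ky_{k-1}^\theta\le\tfrac12C_3\mu y_{k-1}^p\le C_3\mu y_k .
$$
This completes the induction. Since $y_{k-1}\le2y_k$, it also proves (\ref{slow}), and hence $x^k\to0$.
\end{proof}

Theorems \ref{thm31}, \ref{thm41} and \ref{thm42} together give the threshold.

\begin{corollary}\label{cor}
Fix the parameters of Algorithm \ref{alg} and $\nu\in(0,1]$. Consider all bounded runs on problems of class $C^{1,\nu}$ under Assumptions \ref{a1}--\ref{a3}. All of these runs reach $X$ if and only if
$$\nu>\frac{\theta}{2-\theta}.$$
For $\nu<\theta/(2-\theta)$, the order (\ref{rate}) is an upper bound for every such run and is attained by some. Both statements remain true if one allows only convex problems, or if one allows only $B_k\equiv E$.
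\end{corollary}

For example, $\theta=0.4$ and $\nu=1/9$ give the order $1/k$. We next show that, for some parameter values, neither the matrices nor the initial point need to be tuned.

\begin{theorem}\label{thm43}
Let $\nu<\nu_*$, and suppose that one of the following holds:

(a) $\eta>\frac12$, and $\nu$ is sufficiently small in terms of $\eta,\gamma,\theta$;

(b) $\nu\le\frac12$, and $\eta$ is sufficiently close to $1$ in terms of $\nu,\gamma,\theta$.

\noindent Then there is a nonempty open set of initial points from which Algorithm \ref{alg} with $B_k\equiv E$, applied to (\ref{power}), converges to $0$, never becomes feasible, and satisfies (\ref{rate}).
\end{theorem}
\begin{proof}
For $Z>0$, let $W(Z)=H^{-1}(\bar\gamma Z^{-2\nu})$. This function is continuous and strictly decreasing, with $W(1)=2$. We first find a compact interval $J\subset(0,\infty)$ such that
\begin{equation}\label{trap}
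(w-1)Z\in{\rm int}\,J\quad\text{whenever }Z\in J\text{ and }\eta W(Z)\le w\le W(Z).
\end{equation}

In case (a), fix $w_0\in(1/\eta,2)$ with $\bar\gamma+1-2/w_0>0$. As $\nu\to0$, we have $H(w)\to\bar\gamma+1-2/w$ for each $w>1$. For small $\nu$, let $Z_1<Z_2<Z_3$ be the values of $(\bar\gamma/H(w))^{1/(2\nu)}$ at $w=4/\eta,\ 3/\eta,\ w_0$. Then $Z_2/Z_1\to\infty$ and $Z_3\to\infty$ as $\nu\to0$. Take $J=[Z_1,Z_3]$, and let $Z,w$ be as in (\ref{trap}). If $Z\le Z_2$, then $(w-1)Z\ge2Z>Z_1$. If $Z>Z_2$, then $(w-1)Z\ge(\eta w_0-1)Z_2>Z_1$. Similarly, $(w-1)Z<Z\le Z_3$ if $Z>1$, and $(w-1)Z\le4/\eta<Z_3$ if $Z\le1$. This proves (\ref{trap}).

In case (b), the map $Z\mapsto(W(Z)-1)Z$ fixes $1$, and its derivative there is $1-4\nu\bar\gamma\in(-1,1)$. It therefore maps a small interval $J$ centered at $1$ into ${\rm int}\,J$. The function $W$ does not depend on $\eta$, so (\ref{trap}) holds for $\eta$ close to $1$.

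Now put $Z(u,y)=|u|(\bar\gamma/(\Gamma y^\theta))^{1/(2\nu)}$, and suppose that $x^k=(u,y)$ has $y>0$ and $Z=Z(x^k)\in J$. The following estimates are uniform in $Z\in J$ as $y\to0$. Lemma \ref{lem42} applies with $\lambda=1$ and $Q_k=\bar\gamma Z^{-2\nu}+o(1)$. So a step is acceptable exactly when $w\le W(Z)+o(1)$. The value $t=1$ gives $w\to\infty$ and is rejected. Hence the accepted step satisfies
$$
\eta W(Z)+o(1)\le w\le W(Z)+o(1).
$$
It follows that $t_k\asymp|u|^{1-\nu}\asymp y^{p-\theta}$, and $y$ decreases by $t_k\pi_k\asymp y^p=o(y)$. Therefore $Z(x^{k+1})=|w-1|Z(1+o(1))$, which lies in $J$ by (\ref{trap}) and compactness. For small $\bar y$, the set $\{0<y<\bar y,\ Z\in J\}$ is thus invariant, and (\ref{slow}) holds in it. This set has nonempty interior, and $y\to0$ forces $u\to0$ in it.
\end{proof}

\section{The linear independence assumption}\label{sec5}
For smooth problems, Assumption \ref{a2} is the only structural hypothesis on (NCP) left in Theorem \ref{thm31}. Its natural weakening is the following condition of Mangasarian--Fromovitz type, which is equivalent to positive linear independence.

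\begin{assumption}\label{a4}
At every $x\in R^n$, there is a $d$ with $g_j(x)^Td<0$ for all $j\in I(x)$.
\end{assumption}

We show that this condition is not sufficient. For $K>1$ and $0<\kappa<\frac12$, consider the following problem in $x=(u,v)\in R^2$:
\begin{equation}\label{discs}
\begin{array}{ll}
\min&f_0=\frac12\big((u-1)^2+v^2\big)\\[2pt]
{\rm s.t.}&f_1=(u-\kappa)^2+v^2-\frac14\le0,\\[2pt]
&f_2=K(u^2+v^2-1)\le0 .
\end{array}
\end{equation}
The first disc lies in the interior of the second. The solution $(\kappa+\frac12,0)$ satisfies linear independence, strict complementarity and the strong second-order sufficient conditions. By convexity, Assumption \ref{a4} holds with $d=(\kappa,0)-x$. In particular, no infeasible point is stationary for $\varphi$, even when satisfied constraints must be preserved.

The two constraint gradients are dependent only on the axis $v=0$. Hence Assumption \ref{a2} fails at just four points, all infeasible: the points $(\pm1,0)$, and the two points of the axis where $f_1=f_2$.

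\begin{theorem}\label{thm51}
Fix any parameter values, any $K>1/(\eta(1-\gamma))$ and any sufficiently small $\kappa>0$. For all $0<a\le b$, there is a nonempty open set of initial points with the following property. For every choice of matrices $B_k$ with eigenvalues in $[a,b]$, Algorithm \ref{alg} applied to (\ref{discs}) is well defined and converges to the infeasible point $(1,0)$.
\end{theorem}
\begin{proof}
\textbf{Step A. The invariant set.} Put
$$
L=(1-\gamma)K>1/\eta,\qquad \bar R=L^2-L,\qquad\omega=\frac{2\kappa}{K-1+\kappa},
$$
$$
R_1=\max\{S^2-S+T-T^2:\ 1\le S\le L,\ \eta S\le T\le S\}.
$$
If $T>1$, the expression being maximized is less than $S^2-S\le\bar R$. If $T\le1$, then $S\le T/\eta$, and it equals $(S-T)(S+T-1)\le(1/\eta-1)/\eta<\bar R$. Thus $R_1<\bar R$. We take $\kappa$ so small that
\begin{equation}\label{kap}
\omega L<1,\qquad R_1<(1-\omega L)^2\bar R .
\end{equation}
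Define
$$
R(x)=\frac{1-u^2-v^2}{\omega^2v^2},\qquad
\Omega_\mu=\{x:\ u>0,\ 0<|v|<\mu,\ 0\le R(x)\le\bar R\}.
$$
The set $\Omega_\mu$ has nonempty interior. Let $x^k=x=(u,v)\in\Omega_\mu$, and omit the index $k$. All estimates below are for $v\to0$, and are uniform in $x\in\Omega_\mu$ and in $B$.

\textbf{Step B. The directions.} We have $u=1+O(v^2)$, $I^+=\{1\}$, $I^-=\{2\}$ and
$$\varphi\to\bar\varphi=(1-\kappa)^2-\tfrac14\in(0,1).$$
By (\ref{d0}), $\|d_0\|=O(|v|)$. Hence $D_1=0$ and $D_2=O(|v|^3)$. For both right-hand sides in (\ref{sle}), $F_j\to\bar s=\bar\varphi^\sigma$.

Since $\det N=-4K\kappa v\ne0$, we have $\|N^{-1}\|=O(1/|v|)$. Eliminating $h$ from (\ref{sle}) gives
$$
(E+DN^{-1}BN^{-T})N^Td=-F,\qquad DN^{-1}BN^{-T}=O(|v|).
$$
So both systems have unique solutions, and both $d=\tilde d$ and $d=d_1$ satisfy $g_j^Td=-\bar s+o(1)$ for $j=1,2$. Solving these two equations for $d=(d_u,d_v)$, we get
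\begin{equation}\label{dir}
d_u=\frac{(K-1)\bar s}{2K\kappa}+o(1),\qquad vd_v=-\frac{\bar s}{K\omega}+o(1).
\end{equation}
In particular, $\|d_0+d_1\|\to\infty$. Every trial point of Step 3 therefore violates $f_2\le0$, and Step 5 is executed. By (\ref{dir}), $g_0^T\tilde d\to-\bar s/(K\omega)<0$, while the right-hand side of (\ref{beta}) tends to $\bar\varphi^\theta>0$. Hence $\beta=1$, $q=\tilde d$ and $\pi=s$. Also $g_1^Tq=-s$ exactly, because $D_1=0$.

\textbf{Step C. The line search.} Rescale $t$ to $T$ by $tq_v=-\omega Tv$. By (\ref{dir}),
$$
\|tq\|^2=(1+o(1))\,\omega^2v^2T^2,
$$
and both $ts$ and $-tg_2^Tq$ have the form $(1+o(1))K\omega^2v^2T$. These $o(1)$ terms do not depend on $t$.

Since $f_1(x+tq)=\varphi-ts+\|tq\|^2$, condition (\ref{ls1}) says that $\|tq\|^2\le(1-\gamma)ts$, that is, $T\le L+o(1)$. Condition (\ref{ls0}) says that
$$\tfrac12\|tq\|^2\le(1-\gamma)t(\rho\varphi^\theta-g_0^Tq).$$
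It follows from (\ref{ls1}), because $g_0^Tq<0$ and $s<\rho\varphi^\theta$ for small $v$. For (\ref{ls2}), write $R(x)=S^2-S$ with $S\in[1,L]$. Then
\begin{equation}\label{wall}
-\frac{f_2(x+tq)}{K\omega^2v^2}=S^2-S+(1+o(1))T-(1+o(1))T^2 .
\end{equation}
For $T>0$, this is nonnegative exactly when $T$ is at most its positive root, which is $S+o(1)$. As $S\le L$, the acceptable steps form an interval $0<T\le S+o(1)$. The value $t=1$ gives $T\to\infty$ and is rejected. Hence the accepted step satisfies
$$
\eta S+o(1)\le T\le S+o(1).
$$

\textbf{Step D. Convergence.} The next iterate $x^+=(u^+,v^+)$ has $v^+=(1-\omega T)v$ and $u^+=u+O(v^2)>0$. For small $\mu$, (\ref{wall}) and (\ref{kap}) give
$$
0<|v^+|\le(1-\tfrac12\omega\eta)|v|,\qquad
0\le R(x^+)\le\frac{R_1}{(1-\omega L)^2}+o(1)<\bar R .
$$
So $\Omega_\mu$ is invariant and $v$ tends to $0$ geometrically. Since $u=1+O(v^2)$, the iterates converge to $(1,0)$.
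\end{proof}

\begin{remark}
No extreme scaling is involved. For the values $\gamma=\eta=\frac12$ of \cite{jgtb}, every $K>4$ is allowed. Take $K=5$ and $\kappa=1/40$. Then $\bar R=15/4$, $R_1=55/16$ and $\omega L=5/161$. Condition (\ref{kap}) holds because $11/12<(156/161)^2$. The limit lies at distance $0.475$ from the feasible set.
\end{remark}

\begin{remark}
Near $(1,0)$, the SLE asks both constraints to decrease at almost the same rate. Their gradients are almost parallel but have different lengths, so the resulting direction is long and almost tangent to the unit circle. The curvature of the circle and condition (\ref{ls2}) then keep the iterates next to it.
\end{remark}

\section{Concluding remarks}\label{sec6}
Under the global convergence assumptions of \cite{jgtb}, finite feasibility of bounded runs is guaranteed exactly above the H\"older exponent $\theta/(2-\theta)$. Above it, the second-order and Dennis--Mor\'e conditions are unnecessary. Below it, the worst-case order of the violation is (\ref{rate}). Linear independence, in contrast, cannot be relaxed to Assumption \ref{a4}, even for strongly convex quadratic data.

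The threshold is a property of Algorithm \ref{alg}, and one more trial point, in the spirit of \cite{mph}, removes it. Let $x^k\notin X$ be close to a point of $X$, and put $t=2\varphi_k/s_k\le2\varphi_k^{1-\sigma}$. By (\ref{dt}), $\|t\tilde d^k\|=O(\varphi_k)$ and $f_j(x^k)+tg_j(x^k)^T\tilde d^k\le-\varphi_k$ for all $j\in I$. Under Assumptions \ref{a1}--\ref{a3}, the linearization error is $o(\varphi_k)$, so $x^k+t\tilde d^k$ is feasible.

Two questions are not settled here. We do not know whether runs with the order (\ref{rate}) can start from an open set when $B_k\equiv E$ and $\eta\le\frac12$. Also, the examples of Section \ref{sec4} use scalar matrices, and they do not cover matrices generated by a BFGS update.

\begin{thebibliography}{99}
\bibitem{pt} E.R. Panier, A.L. Tits, A superlinearly convergent feasible method for the solution of inequality constrained optimization problems, SIAM J. Control Optim. 25 (1987) 934--950.
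\bibitem{ptm} E. Polak, R. Trahan, D.Q. Mayne, Combined phase I--phase II methods of feasible directions, Math. Program. 17 (1979) 61--73.
\bibitem{j95} J.-B. Jian, Strong combined phase I--phase II methods of sub-feasible directions, Mathematics in Economics 12 (1995) 64--70 (in Chinese).
\bibitem{jgtb} J.-B. Jian, C.-H. Guo, C.-M. Tang, Y.-Q. Bai, A new superlinearly convergent algorithm of combining QP subproblem with system of linear equations for nonlinear optimization, J. Comput. Appl. Math. 273 (2015) 88--102. The algorithm and statement numbers are those of the arXiv version of June 2012.
\bibitem{gbj} C.-H. Guo, Y.-Q. Bai, J.-B. Jian, An improved sequential quadratic programming algorithm for solving general nonlinear programming problems, arXiv:1206.3359 (2012).
\bibitem{mph} D.Q. Mayne, E. Polak, A.J. Heunis, Solving nonlinear inequalities in a finite number of iterations, J. Optim. Theory Appl. 33 (1981) 207--221.
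\bibitem{lm} D. Li, J. Milz, A feasible-direction-type method for nonconvex optimization with infeasible starts, arXiv:2610.38842 (2026).
\bibitem{wb} A. W\"achter, L.T. Biegler, Failure of global convergence for a class of interior point methods for nonlinear programming, Math. Program. 88 (2000) 565--574.
\bibitem{bmn} R.H. Byrd, M. Marazzi, J. Nocedal, On the convergence of Newton iterations to non-stationary points, Math. Program. 99 (2004) 127--148.
\bibitem{jt} F. Jarre, Ph.L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, Math. Program. 158 (2016) 23--34.
\bibitem{ama} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531--547.
\bibitem{cgt} C. Cartis, N.I.M. Gould, Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010) 2833--2852.
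\end{thebibliography}
\end{document}
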